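# On the spectra of sample autocovariance matrices beyond the order of a moving average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocovariance matrices of an MA($q$) process vanish at lags larger than $q$. This paper determines what the eigenvalues of their symmetrized sample versions retain at these lags, for commuting coefficient matrices and dimension-to-sample size ratio $p/n\to c\in(0,\infty)$. The answer is a dichotomy. For an explicit degenerate class of processes, the limiting spectral distribution is the same at all lags beyond $q$ and encodes only the spectrum of the covariance matrix. For every other process, the sequence of limiting distributions never becomes constant, and each of its tails determines the entire joint spectral distribution of the population autocovariances. For $q\ge2$, no finite set of lags has this property.

## 1. Introduction

A moving average of order $q$ is classically recognized by the cut-off of its autocovariances: beyond lag $q$, the sample autocovariances estimate zero. If the dimension $p$ is comparable to the sample size $n$, their eigenvalues nevertheless have a nondegenerate limiting spectral distribution (LSD). For i.i.d. observations, Jin et al. [7] found the LSD $F_\tau$ of the symmetrized lag-$\tau$ sample autocovariance matrix, and it is the same for all $\tau\ge1$. Liu, Aue and Paul [9] determined $F_\tau$ for linear processes with simultaneously diagonalizable coefficients. Bhattacharjee and Bose [1] extended the theory to noncommuting coefficients.

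In this literature, the large lags are treated as uninformative. It is remarked in [9, Section 5] that, for an MA(1) process, $F_\tau$ approaches the i.i.d. law as $\tau$ grows. It is stated in [1, Section 4.2.1] that the LSDs of an MA($q$) process coincide for all $\tau>q$, and a method of order determination is based on this. Wang, Aue and Paul [11, Remark 2.1] show that such a cut-off does hold, after renormalization, when $p/n\to0$.

The inverse problem of recovering the spectrum of the coefficients is raised in [9, Section 3.3]. Liu [8] proposed to fit the $F_\tau$ to their empirical versions. Namdari, Aue and Paul [10] instead use periodogram integrals with freely chosen weights, and prove consistency for spectra on a known finite grid under a nondegeneracy condition.

This paper asks how much of the model is determined by $F_T,F_{T+1},\ldots$ when $T$ is arbitrarily large, so that each matrix involved has expectation zero. The question does not seem to have been considered. The contributions are as follows: (i) outside an explicit degenerate class, these LSDs determine the joint spectral distribution of all population autocovariances, without parametric assumptions; (ii) the cut-off holds exactly on the degenerate class, so that the two statements quoted from [9] and [1] need correction, although the limit theorems of those papers are unaffected; (iii) isospectral examples show that neither the infinitely many lags nor the exception can be dispensed with.

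Section 2 states the results and Section 3 gives examples. The proof is outlined in Section 4 and carried out in Sections 5–9.

## 2. Main results

Consider the $p$-dimensional process and its symmetrized sample autocovariances
$$X_t=\mathbf B^{1/2}\Big(Z_t+\sum_{j=1}^q\mathbf A_jZ_{t-j}\Big),\qquad 
\mathbf C_\tau=\frac1{2n}\sum_{t=1}^{n-\tau}(X_tX_{t+\tau}^*+X_{t+\tau}X_t^*),$$
where $q\geq 1$ and $p/n\to c\in(0,\infty)$. The value of $c$ is fixed throughout.

**Assumption 2.1.** (a) The entries of the $Z_t$ are real and i.i.d., with mean zero, variance one and finite fourth moment.

(b) The matrices $\mathbf B\ge0,\mathbf A_1,\ldots,\mathbf A_q$ are real symmetric, commute, and have uniformly bounded norms.

(c) The empirical distribution of their joint eigenvalues $(\lambda_0,\ldots,\lambda_q)$ converges weakly to a law $F^{\mathbf A}$ under which $\lambda_0$ is not almost surely zero.

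Let $\mu$ be the law, under $F^{\mathbf A}$, of the power transfer function
$$h(\nu)=\lambda_0\Big|1+\sum_{j=1}^q\lambda_je^{ij\nu}\Big|^2=\gamma_0+2\sum_{j=1}^q\gamma_j\cos(j\nu).$$
Equivalently, $\mu$ is the limiting joint distribution of the eigenvalues $(\gamma_0,\ldots,\gamma_q)$ of the population autocovariances $\boldsymbol\Gamma_0,\ldots,\boldsymbol\Gamma_q$.

By the Fejér–Riesz theorem, the possible $\mu$ form the set $\mathcal P_q$ of compactly supported laws on the nonnegative cosine polynomials of degree at most $q$, other than the point mass at zero. Among invertible models with $\lambda_0>0$, the laws $\mu$ and $F^{\mathbf A}$ determine each other.

Write $\mathbb E$ for integration with respect to $\mu$, and $\langle\cdot\rangle$ for the average over $\nu\in[0,2\pi]$. By [9, Theorems 2.1, 2.2 and Section 4], the empirical spectral distribution $\hat F_\tau$ of $\mathbf C_\tau$ converges almost surely to a law $F_\tau=F_\tau^\mu$. Its Stieltjes transform satisfies, for $z\in\mathbb C^+$,
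$$s_\tau(z)=\mathbb E\frac1{G-z},\qquad K_\tau(z,\nu)=\mathbb E\frac{h(\nu)}{G-z},\qquad G=\Big\langle\frac{\cos(\tau\nu)h(\nu)}{1+c\cos(\tau\nu)K_\tau(z,\nu)}\Big\rangle,\tag{2.1}$$
where $K_\tau(\cdot,\nu)$ is the Stieltjes transform of a measure of mass $\mathbb Eh(\nu)$. Only (2.1) is used below, so the results also cover the complex-valued processes of [9].

Call $\mu$ *conditionally white* if $\mathbb E[\gamma_j\mid\gamma_0]=0$ for $j=1,\ldots,q$. This means that $p^{-1}\operatorname{tr}(\boldsymbol\Gamma_0^k\boldsymbol\Gamma_j)\to0$ for all $k\ge0$ and $j\ge1$. It fails as soon as one of $\mathbb E\gamma_1,\ldots,\mathbb E\gamma_q$ is nonzero.

**Theorem 2.1.** *Let $\mu,\mu'\in\mathcal P_q$.*

*(a) Suppose that $\mu$ is not conditionally white. If $F^\mu_\tau=F^{\mu'}_\tau$ for all sufficiently large $\tau$, then $\mu'=\mu$. Moreover, the sequence $(F_\tau^\mu)$ is not eventually constant.*

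*(b) Suppose that $\mu$ is conditionally white. Then $F^\mu_\tau$ is the same for all $\tau>q$. It equals $F^{\mu'}_\tau$ for all sufficiently large $\tau$ if and only if $\mu'$ is conditionally white and $\gamma_0$ has the same law under $\mu$ and $\mu'$.*

**Theorem 2.2.** *Let $q\ge2$.*

*(a) For every finite set $\mathcal T$ of lags there are distinct $\mu,\mu'\in\mathcal P_q$, neither conditionally white, with $F_\tau^\mu=F_\tau^{\mu'}$ for all $\tau\in\mathcal T$.*

*(b) There are distinct conditionally white $\mu,\mu'\in\mathcal P_q$ with $F_\tau^\mu=F_\tau^{\mu'}$ for all $\tau\ge0$.*

**Remark 2.1.** The spectra of the population matrices $\boldsymbol\Gamma_\tau$, taken at all lags, give only the one-dimensional marginals of $\mu$. In case (a) of Theorem 2.1, the sample spectra at the lags where $\boldsymbol\Gamma_\tau=0$ give the joint law as well. Since $q$ is only an upper bound, the two processes need not be assumed to have the same order.

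The next result explains why the dependence on the lag is hard to see in simulations.

**Proposition 2.1.** *As $\tau\to\infty$, $F_\tau$ converges weakly to a law $F_\infty$ with mean zero and variance $\frac c2\langle(\mathbb Eh)^2\rangle$. The moments of $F_\tau$ and $F_\infty$ of order less than $\tau/q$ coincide.*

## 3. Examples and applications

### 3.1. The MA(1) process

Let $X_t=Z_t+\mathbf A_1Z_{t-1}$, so that $\gamma_0=1+\lambda_1^2$ and $\gamma_1=\lambda_1$. Here $\mu$ is conditionally white exactly when the law of $\lambda_1$ is symmetric, and a symmetric law is determined by that of $\gamma_0$. Within this model, every tail of $(F_\tau)$ therefore determines the LSD of $\mathbf A_1$, without exception.

If $\mathbf A_1=a\mathbf I$, the $k$th free cumulant of $F_\tau$ is $c^{k-1}\langle\cos^k(\tau\nu)h^k\rangle$; see [1, Example 3]. The third moments of $F_2$, $F_3$ and $F_4$ are thus
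$$\tfrac94c^2a^2(1+a^2),\qquad \tfrac34c^2a^3,\qquad 0,$$
which exhibits the failure of the cut-off directly.

In the example of [9, Section 5], $\lambda_1$ takes the values $0.2$ and $0.8$ with equal probability. The variance of $F_\infty$ is then $1.1478c$, whereas that of the i.i.d. law is $c/2$.

### 3.2. Estimation from large lags

Let $\mathcal K$ be the weakly compact set of laws in $\mathcal P_q$ under which $\gamma_0$ lies in a given compact subinterval of $(0,\infty)$. Fix any $T$, and let $\hat\mu_n$ minimize over $\mathcal K$ the criterion
$$D_n(\mu')=\sum_{\tau\ge T}2^{-\tau}d_L(\hat F_\tau,F_\tau^{\mu'}),$$
where $d_L$ is the Lévy distance and $\mathbf C_\tau=0$ for $\tau\ge n$.

If the true $\mu\in\mathcal K$ is not conditionally white, then $\hat\mu_n\to\mu$ weakly with probability one. Indeed, $D_n(\hat\mu_n)\le D_n(\mu)\to0$ almost surely. The uniform contraction in Lemma 5.1 shows that $\mu'\mapsto F_\tau^{\mu'}$ is continuous on $\mathcal K$. Every limit point of $(\hat\mu_n)$ therefore has the same LSDs as $\mu$ for $\tau\ge T$, and Theorem 2.1 applies. No rate of convergence is claimed.

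## 4. The structure of the proof

The logarithmic potential of $F_\tau$ is first written as a critical value, in analogy with the log-determinant formula of Hachem, Loubaton and Najim [6]. The lag enters this representation through an exponentially small perturbation. The leading term identifies the limit of the kernel $K_\tau$ as $\tau\to\infty$. The rest of $\mu$ is recovered from the higher orders in three steps.

- The perturbation is expanded in exponentials of $\tau$. The coefficients are unique and extend meromorphically to complex $\tau$.
- The $m$th harmonic of $\cos(\tau\nu)$ produces poles at the points $\tau=-\ell/m$. If two models have the same LSDs, their poles must cancel. Letting $m\to\infty$ shows that the identity between the two critical values may be differentiated in the directions of the residues.
- There are enough such directions to determine the model.

The contour representation of Laurent coefficients in the first step is classical; see [5], and [3] for exact Laplace representations. Deriving new relations from the singularities of a given one is in the spirit of Écalle's alien calculus [4], although no result of that theory is needed.

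## 5. A variational representation

Let $V$ be the $(q+1)$-dimensional complex space of Laurent polynomials $f(\zeta)=\sum_{|j|\le q}f_j\zeta^j$ with $f_j=f_{-j}$. Identify $\zeta=e^{i\nu}$ and use the supremum norm on the unit circle. For $f\in V$, $g\in V^*$ and a small parameter $w$, put
$$\Phi_\tau(f)=-\langle\log(1-f\cos\tau\nu)\rangle,\qquad 
\Phi_\infty(f)=-\frac1{2\pi}\int_0^{2\pi}\langle\log(1-f\cos\theta)\rangle\,d\theta,$$
$$\Psi(g)=-c\,\mathbb E\log(1-wg(h)).$$

**Lemma 5.1.** *There is $w_0>0$, depending only on $c$ and a bound $\bar h$ for $\|h\|$, such that for $|w|<w_0$ and $0\le\tau\le\infty$ the equations*
$$g=\nabla\Phi_\tau(f),\qquad f=\nabla\Psi(g)\tag{5.1}$$
*have a unique solution $(f,g)=(\kappa_\tau,g_\tau)$ with $\|\kappa_\tau\|\le1/2$. It is analytic in $w$, and $\kappa_\tau=O(w)$. For finite $\tau$, the law $F_\tau$ is supported in $[-1/w_0,1/w_0]$, and*
$$\Lambda_\tau:=\Phi_\tau(\kappa_\tau)+\Psi(g_\tau)-g_\tau(\kappa_\tau)=-c\int\log(1-wx)\,dF_\tau(x).\tag{5.2}$$

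*Proof.* For $\|f\|\le1/2$, one has $\|\nabla\Phi_\tau\|\le2$ and $\|\nabla^2\Phi_\tau\|\le4$. For $\|g\|<3$ and $6|w|\bar h\le1$, one has $\|\nabla\Psi\|\le2c|w|\bar h$ and $\|\nabla^2\Psi\|\le4c|w|^2\bar h^2$. So $\nabla\Psi\circ\nabla\Phi_\tau$ is a contraction of the ball $\|f\|\le1/2$ for small $w$, which gives the first assertions.

For large $z$ on the positive imaginary axis, $-cK_\tau(z,\cdot)$ lies in this ball. By (2.1) it is the fixed point for $w=1/z$. Hence
$$-zs_\tau(z)=M_\tau(w):=\mathbb E\frac1{1-wg_\tau(h)}.$$
As $M_\tau$ is analytic and real for real $w$, Stieltjes inversion gives the support. Since (5.1) is the stationarity condition for the expression defining $\Lambda_\tau$, one has $w\,\partial_w\Lambda_\tau=c(M_\tau-1)$. Integration from $w=0$ yields (5.2). ∎

For $w>0$, the constant term of $\kappa_\tau$ is $cw\,\mathbb E[\gamma_0/(1-wg_\tau(h))]$, which is positive.

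*Proof of Proposition 2.1.* The Taylor terms of $\Phi_\tau$ and $\Phi_\infty$ of degree $k$ agree if $kq<\tau$. Replace $\Phi_\tau$ in (5.1) by $\Phi_\infty+s(\Phi_\tau-\Phi_\infty)$, $0\le s\le1$. By stationarity, the $s$-derivative of the critical value is $\Phi_\tau-\Phi_\infty$ evaluated at a point of size $O(w)$. Thus $\Lambda_\tau-\Lambda_\infty=O(w^{\lceil\tau/q\rceil})$.

With the uniform bound on the supports, this gives the convergence, the agreement of moments, and (5.2) for $\tau=\infty$. The mean and variance follow from $g_\infty(h)=\frac12cw\langle h\,\mathbb Eh\rangle+O(w^2)$. ∎

**Lemma 5.2.** *If $\mu$ is conditionally white, then $\kappa_\infty$ is constant in $\zeta$, and $(\kappa_\tau,g_\tau,F_\tau)=(\kappa_\infty,g_\infty,F_\infty)$ for $\tau>q$. Among such $\mu$, the law of $\gamma_0$ and $F_\infty$ determine each other. If $\mu$ is not conditionally white, then $\kappa_\infty$ is nonconstant for all small $w>0$.*

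*Proof.* For a constant $k$ and $q<\tau\le\infty$,
$$\nabla\Phi_\tau(k)(h)=u(k)\gamma_0,\qquad u(k)=\frac{(1-k^2)^{-1/2}-1}{k}.$$
The contraction therefore sends $k$ to $cw\,\mathbb E[h/(1-wu(k)\gamma_0)]$.

In the conditionally white case, this is a constant depending only on $k$, $w$ and the law of $\gamma_0$. So the fixed point is a constant $k$, and that law determines $F_\tau$. Conversely, $c(M_\infty-1)=ku(k)$. For $w>0$, the law $F_\infty$ thus determines $k>0$, and hence $\mathbb E(1-s\gamma_0)^{-1}$ at $s=wu(k)$. These values of $s$ are positive and tend to zero with $w$, so the law of $\gamma_0$ is determined.

Finally, suppose that $\kappa_\infty$ is constant along a sequence $w\downarrow0$. Then, for $j\ge1$, $\mathbb E[\gamma_j/(1-s\gamma_0)]=0$ along a sequence $s\downarrow0$. Hence all $\mathbb E[\gamma_j\gamma_0^k]$ vanish, and $\mu$ is conditionally white. ∎

From now on write $\kappa=\kappa_\infty$. Let $x(\delta)=\sum_\alpha x_\alpha\delta^\alpha$ be bounded and analytic on a fixed small ball $U$ around $0\in V$, and replace $\Phi_\infty$ by $\Phi_\infty+x(\cdot-\kappa)$. If $\|x\|_U=\sup_U|x|$ is small, the contraction persists near $\kappa$. It gives a solution $f=\kappa+\delta(x)$ and a critical value
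$$\Lambda(x)=\sum_{N\ge0}\Lambda^{(N)}(x),\qquad|\Lambda^{(N)}(x)|\le C^{N+1}\|x\|_U^N,\tag{5.3}$$
with $\Lambda^{(N)}$ homogeneous of degree $N$. The bound is Cauchy's estimate for $s\mapsto\Lambda(sx)$.

Since $I-\nabla^2\Psi\nabla^2\Phi_\infty$ is invertible, (5.1) can be solved order by order. This shows that each homogeneous term of $\delta(x)$ and $\Lambda(x)$ is a polynomial in finitely many $x_\alpha$. Stationarity gives
$$\partial_v\Lambda(x)=v(\delta(x)),\qquad\text{where }\partial_v=\sum_\alpha v_\alpha\,\partial/\partial x_\alpha.\tag{5.4}$$
Degree by degree these are polynomial identities, so they also hold for formal power series $x$ and $v$. In particular, $\Lambda^{(0)}=\Lambda_\infty$ and $\Lambda^{(1)}(x)=x(0)$.

The lag $\tau$ corresponds to $x_\tau(\delta)=(\Phi_\tau-\Phi_\infty)(\kappa+\delta)$. Put $r(k)=(1-\sqrt{1-k^2})/k$. Then
$$-\log(1-k\cos\theta)=\log(1+r(k)^2)+\sum_{m\ge1}\frac2m\,r(k)^m\cos m\theta,$$
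and therefore
$$x_\tau(\delta)=\sum_{m\ge1}\frac2m\,\frac1{2\pi i}\oint_{|\zeta|=1}r(\kappa+\delta)^m\zeta^{m\tau-1}\,d\zeta.\tag{5.5}$$

Suppose that $|\kappa|\le1/4$ on an annulus $\rho_0\le|\zeta|\le1$, and take $U$ small enough. Moving the contour to $|\zeta|=\rho_0$ bounds the $m$th term by $2\rho_0^{m\tau}$. Thus $\|x_\tau\|_U=O(\rho_0^\tau)$ and, for large $\tau$,
$$\Lambda_\tau=\Lambda(x_\tau)=\Lambda_\infty+2\langle r(\kappa)\cos\tau\nu\rangle+O(\rho_0^{2\tau}).\tag{5.6}$$

## 6. Identification of the limiting kernel

Primes refer to the second law $\mu'$.

**Lemma 6.1.** *Suppose that $\mu$ and $\mu'$ are not both conditionally white, and that $\Lambda_\tau-\Lambda_\infty=\Lambda'_\tau-\Lambda'_\infty$ identically in $w$ for all large $\tau$. Then there are arbitrarily small $w>0$ for which $\kappa=\kappa'$ and $1-\kappa^2$ has a zero of odd order in $0<|\zeta|<1$. In particular, neither law is conditionally white.*

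*Proof.* Let $k_j$ and $k_j'$ be the coefficients of $\zeta^j$ in $\kappa$ and $\kappa'$, and put
$$\eta=\max_{1\le j\le q}\max\{|k_j|,|k_j'|\}^{1/j}.$$
By Lemmas 5.1 and 5.2, $0<\eta\to0$ as $w\downarrow0$. For small $w$, (5.6) holds for both laws with $\rho_0=8\eta$.

Pass to a sequence $w\downarrow0$, exchanging the laws if necessary, along which the maximum is attained by $\kappa$ and each $k_j\eta^{-j}$, $j\geq1$, converges. Then $\kappa(\eta/\xi)$ converges, locally uniformly in $\xi\ne0$, to a nonzero polynomial $P(\xi)$ with $P(0)=0$.

The polynomial $1-P^2$ is not a square $S^2$, since $(P+iS)(P-iS)=1$ would make $P$ constant. So it has a zero $\xi_0\ne0$ of odd order. By Hurwitz's theorem, $1-\kappa^2$ has a zero $b\sim\eta/\xi_0$ of odd order. Fix $w$ so small that $\rho_0^2<|b|<1$.

By (5.6) and symmetry, $\Delta=r(\kappa)-r(\kappa')$ extends analytically to $\rho_0^2<|\zeta|<\rho_0^{-2}$. Subtracting the quadratic equations $r^2-2r/k+1=0$ for $k=\kappa$ and $k=\kappa'$ gives
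$$2r(\kappa)\Big(\Delta+\frac1{\kappa'}-\frac1\kappa\Big)=\Delta\Big(\Delta+\frac2{\kappa'}\Big).$$
If the left bracket were not identically zero, $1-\kappa r(\kappa)$ would extend to a meromorphic square root of $1-\kappa^2$ on an annulus containing $b$. This is impossible.

Hence $\Delta=1/\kappa-1/\kappa'$, and the identity becomes $\kappa^2=\kappa'^2$. Both constant terms are positive, so $\kappa=\kappa'$. This function is nonconstant, and Lemma 5.2 gives the last assertion. ∎

## 7. Expansion in the lag

In Sections 7 and 8, $w$ is fixed as in Lemma 6.1. The following notation is used.

- $\Sigma$ is the set of zeros of $\kappa(1-\kappa^2)$ in $0<|\zeta|<1$. Its nonempty subset $\mathcal B$ consists of the odd-order zeros of $1-\kappa^2$.
- $d$ is the largest integer such that $\kappa$ is a Laurent polynomial in $\zeta^d$.
- $L$ is a positive multiple of $4d$ such that $\omega^L=1$ for every root of unity $\omega$ in the multiplicative group generated by $\Sigma$. It exists because this group is finitely generated.
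- $\mathcal M$ is the multiplicative monoid generated by $\{\sigma^L:\sigma\in\Sigma\}$, and $\rho_1=\max_{\sigma\in\Sigma}|\sigma|^L<1$.

Only finitely many elements of $\mathcal M$ exceed a given positive modulus. The quotient of two distinct elements is never a root of unity. Only the lags $\tau=1+Lt$, $t\in\mathbb N$, will be needed.

### 7.1. Uniqueness of expansions

Only finitely many $u$ with $|\arg u|\le\pi/4$ satisfy $\sigma e^{-u}\in\Sigma$ for some $\sigma\in\Sigma$. One can thus fix $|\varphi|<\pi/8$ and $0<\vartheta<\pi/16$ so that no such $u\neq0$ has $|\arg u-\varphi|\le2\vartheta$. Let $\mathcal H$ be the algebra of meromorphic functions on $\mathbb C$ that are analytic and polynomially bounded on the sector
$$S=\{\tau:|\arg\tau+\varphi|\le\pi/2+\vartheta\}$$
outside a bounded set.

Let $\mathbb T$ be the ring of formal sums $\sum_{\rho\in\mathcal M}H_\rho(\tau)\,\mathsf e(\rho)$, with $H_\rho$ meromorphic on $\mathbb C$ and $\mathsf e(\rho)\mathsf e(\rho')=\mathsf e(\rho\rho')$. It is complete for the submultiplicative ultrametric norm $\max\{|\rho|:H_\rho\not\equiv0\}$. Such a sum is called an *expansion* of a sequence $(a_t)$ if all $H_\rho\in\mathcal H$ and, for every $\theta>0$,
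$$a_t=\sum_{|\rho|\ge\theta}H_\rho(1+Lt)\rho^t+O(\theta^t),\qquad t\to\infty.$$
Expansions may be added and multiplied.

**Lemma 7.1.** *A sequence has at most one expansion.*

*Proof.* Suppose that the zero sequence has a nonzero expansion. Its terms of largest modulus give
$$\sum_k\omega_k^tH_k(1+Lt)=O(\theta^t)$$
for some $\theta<1$, with finitely many distinct $\omega_k$ of modulus one and nonzero $H_k\in\mathcal H$. For large integers $t_0$ and $N$, the functions
$$G_k(t)=\omega_k^{t_0}(t+t_0)^{-N}H_k(1+L(t+t_0))$$
are analytic and $O((1+|t|)^{-2})$ on $S$. They satisfy $\sum_k\omega_k^tG_k(t)=O(\theta^t)$ on the positive integers.

The inverse Laplace transform $\check G_k(u)=(2\pi i)^{-1}\int_{\partial S}G_k(t)e^{tu}dt$ is bounded and analytic for $|\arg u-\varphi|<\vartheta$. By Cauchy's formula, $G_k(t)=\int_0^{e^{i\varphi}\infty}\check G_k(u)e^{-tu}du$ for $t>0$. Hence, for $|y|<1$,
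$$\sum_{t\ge1}y^t\sum_k\omega_k^tG_k(t)=\sum_k\int_0^{e^{i\varphi}\infty}\check G_k(u)\frac{\omega_ky}{e^u-\omega_ky}\,du.$$

The left side is analytic for $|y|<1/\theta$. The $k$th integral is analytic off the spiral $y=\omega_k^{-1}e^u$, across which it jumps by $\pm2\pi i\,\check G_k(u)$. These spirals are disjoint and do not disconnect the disc $|y|<1/\theta$. So $\check G_k$ vanishes on a segment, and hence identically. Then $H_k\equiv0$, a contradiction. ∎

### 7.2. The poles

Near $\zeta=0$, the function $1/\kappa$ is analytic and vanishes at zero. For integers $\ell$ and $m$, define a formal power series in $\delta$ by
$$v_{\ell,m}(\tau;\delta)=[\zeta^\ell]\,\sin\Big(\frac{m\pi}2+\frac\ell\tau\arcsin\frac1{\kappa+\delta}\Big).$$
Here one first expands in $\delta$ and then takes the Laurent coefficient at $\zeta=0$. The factor of $\tau^{-k}\delta^\alpha$ is $O(\zeta^{k-q|\alpha|})$, so the coefficients of $v_{\ell,m}$ are polynomials in $1/\tau$. They depend on $m$ only modulo $4$.

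**Lemma 7.2.** *Along $\tau=1+Lt$, each Taylor coefficient of $x_\tau$ has an expansion $\hat x_\alpha$, of norm at most $\rho_1$. There are signs $\epsilon_b$, $b\in\mathcal B$, with the following property. If $\ell\ne0$ and $m\ge1$ are coprime, then the coefficients of $\hat x=(\hat x_\alpha)$ have at most simple poles at $\tau=-\ell/m$, and the residue is*
$$\frac2{\pi m^2}\sum_{k\ge1}\sum_{b\in\mathcal B}\frac{\epsilon_b}{k^2}\,b^{k(\ell+m)}\,v_{k\ell,km}(-\ell/m;\cdot)\,\mathsf e(b^{kLm}).\tag{7.1}$$

*Proof.* For $j\geq1$, let $\phi$ be the coefficient of $\delta^\alpha$ in $r(\kappa+\delta)^j$. It is a rational function of $\zeta$ and $\sqrt{1-\kappa^2}$, whose branches are singular in the punctured unit disc only on $\Sigma$.

Cut the disc along the disjoint spirals $\{\sigma e^{-u}:u\in e^{i\varphi}[0,\infty)\}$, $\sigma\in\Sigma$. Then $\phi$ continues from the unit circle to the cut disc. For large integers $N$, deforming the contour gives
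$$\frac1{2\pi i}\oint\phi(\zeta)\zeta^{N-1}d\zeta=\sum_{\sigma\in\Sigma}\sigma^NJ_{\sigma,j}(N),\qquad J_{\sigma,j}(N)=\frac1{2\pi i}\int\phi(\sigma e^{-u})e^{-Nu}du.$$
The last integral is over a suitably oriented Hankel contour around $e^{i\varphi}[0,\infty)$.

The factor $\phi(\sigma e^{-u})$ has at most a power singularity at $u=0$ and grows at most exponentially. The ray may be rotated by up to $2\vartheta$, and the circle around zero may be given radius $1/|N|$. Therefore $J_{\sigma,j}$ is analytic and polynomially bounded on $S$ outside a bounded set.

Near $\zeta=0$, the two branches of $r(\kappa)$ are $\exp\{\pm i(\pi/2-\arcsin(1/\kappa))\}$. The corresponding branches $\phi_\pm$ are meromorphic at zero; write $\phi_+-\phi_-=\sum_\ell a_\ell\zeta^\ell$. The jump of $\phi$ across the cut from $\sigma$ is zero if $\sigma\notin\mathcal B$, and then $J_{\sigma,j}$ is entire. For $b\in\mathcal B$ the jump is $\pm(\phi_+-\phi_-)$, with a sign independent of $j$ and $\alpha$. Splitting the contour at a distant point $u_0$ gives
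$$J_{b,j}(N)=\text{entire function}+\frac{\epsilon_b}{2\pi i}\sum_\ell a_\ell\, b^\ell\,\frac{e^{-(N+\ell)u_0}}{N+\ell}.$$
Thus $J_{b,j}\in\mathcal H$, with at most simple poles at the integers. For $\ell\neq0$, the number $a_\ell$ is $2i$ times the coefficient of $\delta^\alpha$ in $v_{\ell,j}(-\ell/j;\cdot)$.

By (5.5) and the bound on its terms,
$$\hat x_\alpha=\sum_{j\ge1}\frac2j\sum_{\sigma\in\Sigma}\sigma^jJ_{\sigma,j}(j\tau)\,\mathsf e(\sigma^{Lj}).$$
For coprime $\ell$ and $m$, only the terms $j=km$ can have a pole at $-\ell/m$. Their residues add up to (7.1). ∎

## 8. Proof of Theorem 2.1

### 8.1. Differentiating a relation

Consider formal series $R=\sum_{N\ge0}R_N$, where $R_N$ is a homogeneous polynomial of degree $N$ in finitely many $x_\alpha$, with coefficients in $\mathbb C[1/\tau]$. The series $R(\hat x)$ converges in $\mathbb T$. Call $R$ a *relation* if $R(\hat x)=0$.

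Call a power series $v(\delta)$ with coefficients in $\mathbb C[1/\tau]$ *tangent* if $\partial_vR$ is a relation whenever $R$ is.

**Lemma 8.1.** *Let $\ell\ne0$ and $m_0\ge1$ be coprime. For every $\beta\in\{b^{kL}:b\in\mathcal B,\ k\ge1\}$, the finite sum*
$$v^\beta=\sum_{(b,k):\,b^{kL}=\beta}\frac{\epsilon_b}{k^2}\,b^{k(\ell+m_0)}\,v_{k\ell,km_0}$$
*is tangent.*

*Proof.* Suppose that the set $\mathcal N$ of those $\beta$ for which $v^\beta$ is not tangent is nonempty. Choose $\beta_0\in\mathcal N$ of largest modulus. Choose a relation $R$ such that $(\partial_{v^{\beta_0}}R)(\hat x)$ has a nonzero term $H(\tau)\mathsf e(\rho)$.

Let $m\to\infty$ with $m\equiv m_0\pmod{L|\ell|}$, so that $m$ remains coprime to $\ell$, and put $\tau_m=-\ell/m$. By (7.1), the residue of $\hat x$ at $\tau_m$ is
$$\sum_\beta c_\beta\,v^\beta(\tau_m;\cdot)\,\mathsf e(\beta^m),\qquad c_\beta=\frac{2\beta^{(m-m_0)/L}}{\pi m^2}\ne0.$$
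Define
$$a_\beta=\frac{c_\beta\,\mathsf e(\beta^m)}{\tau-\tau_m},\qquad\hat y=\hat x-\sum_{\beta\notin\mathcal N}a_\beta v^\beta,\qquad\hat z=\hat y-\sum_{\beta\in\mathcal N}a_\beta v^\beta.$$
All coefficients of $\hat z$, and hence of $R(\hat z)$, are regular at $\tau_m$.

Iterated derivatives of $R$ in tangent directions are relations, so Taylor's formula at $\hat x$ gives $R(\hat y)=0$. Now expand at $\hat z$. Since the entries of $\hat z-\hat x$ have norm at most $\rho_1^m$,
$$0=R(\hat z)+\sum_{\beta\in\mathcal N}a_\beta\,(\partial_{v^\beta}R)(\hat x)+E,\qquad\|E\|\le(|\beta_0|\rho_1)^m.\tag{8.1}$$

Consider the coefficient of $\mathsf e(\beta_0^m\rho)$ in (8.1). For large $m$, the remainder $E$ does not contribute. A contribution from $\beta\in\mathcal N$ requires $\beta^m\rho'=\beta_0^m\rho$ with $\rho'\in\mathcal M$. This forces $|\rho'|\ge|\rho|$ and $|\beta|\ge|\beta_0\rho|$, so $(\beta,\rho')$ lies in a finite set independent of $m$. If $\beta\ne\beta_0$, the quotient $\beta/\beta_0$ is not a root of unity, and each such pair occurs for at most one $m$.

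For large $m$, it follows that $c_{\beta_0}H(\tau)/(\tau-\tau_m)$ is regular at $\tau_m$, that is, $H(\tau_m)=0$. But $\tau_m\to0$ and $H$ is meromorphic at zero. Hence $H\equiv0$, a contradiction. ∎

### 8.2. The span of the tangent directions

The sums defining $v^\beta$ can vanish when branch points differ by roots of unity. Two algebraic lemmas are needed to handle this. For a root of unity $\omega$, write $f_\omega(\zeta)=f(\omega\zeta)$.

**Lemma 8.2.** *If $(1-\kappa^2)(1-\kappa_\omega^2)$ is a square in $\mathbb C(\zeta)$, then $\omega^d=1$.*

*Proof.* Write the product as $W^2$; then $W$ is a Laurent polynomial. The involution $\zeta\mapsto1/(\omega\zeta)$ exchanges $\kappa$ and $\kappa_\omega$, so it sends $W$ to $\pm W$. Its fixed points lie on the unit circle, where $W\ne0$. So $W$ is invariant.

Let $q_1\ge1$ be the highest exponent in $\kappa$. The invariant Laurent polynomials $\kappa\kappa_\omega\pm W$ have a sum with highest exponent $2q_1$. Their product $\kappa^2+\kappa_\omega^2-1$ has highest exponent at most $2q_1$. One of them thus has no positive exponents, and by invariance it is a constant $a$. Writing $2a=s+s^{-1}$, the formula for the product becomes
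$$(\kappa-s\kappa_\omega)(\kappa-s^{-1}\kappa_\omega)=1-a^2.$$

If $s\ne\pm1$, both factors are monomials. Their constant terms are nonzero, so both are constants, and then so is $\kappa$. This is excluded. Hence $\kappa_\omega=\pm\kappa$. The constant term gives $\kappa_\omega=\kappa$, which means $\omega^d=1$. ∎

Near zero put
$$\psi=\arcsin(1/\kappa),\qquad \dot\psi=-\kappa^{-2}(1-\kappa^{-2})^{-1/2}.$$
The latter is the derivative of $\psi$ with respect to $\kappa$. Both are power series in $\zeta^d$.

**Lemma 8.3.** *Let $D$ be a positive multiple of $d$, and let $\varepsilon\in\{0,1\}$. Let $P\ne0$ be a Laurent polynomial whose exponents are all congruent to $\ell_1$ modulo $d$. Then $[\zeta^\ell]P\dot\psi\psi^\varepsilon\ne0$ for some $\ell\equiv\ell_1\pmod D$.*

*Proof.* Otherwise,
$$\sum_\omega\omega^{-\ell_1}P_\omega\dot\psi_\omega\psi_\omega^\varepsilon=0,\tag{8.2}$$
where $\omega$ runs over the $D$th roots of unity. The summand depends only on $\omega^d$. Keep one representative for each value of $\omega^d$, including $\omega=1$.

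By Lemma 8.2, the rational functions $\dot\psi_\omega^2=\kappa_\omega^{-2}(\kappa_\omega^2-1)^{-1}$ are pairwise inequivalent modulo squares. Their square roots belong to distinct characters of the Galois group of the extension they generate, so they are linearly independent over $\mathbb C(\zeta)$. This contradicts (8.2) if $\varepsilon=0$.

Let $\varepsilon=1$. Being symmetric and nonconstant, $\kappa$ has a zero $\zeta_0\ne0$. Continue (8.2) to a point near $\zeta_0$, and then twice around $\zeta_0$. All square roots return to their values, and so do the functions $e^{i\psi_\omega}=(1-\kappa_\omega^{-2})^{1/2}+i/\kappa_\omega$. Thus $\psi_\omega$ changes by $2\pi n_\omega$ with $n_\omega\in\mathbb Z$.

The function $e^{i\psi}$ is meromorphic at $\zeta_0$. It has a zero or a pole there, because $e^{i\psi}-e^{-i\psi}=2i/\kappa$. So $n_1\ne0$. Subtracting the two versions of (8.2) gives $\sum_\omega n_\omega\omega^{-\ell_1}P_\omega\dot\psi_\omega=0$, which again contradicts the independence. ∎

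**Lemma 8.4.** *There are tangent series $v_0,\ldots,v_q$ whose linear parts in $\delta$ are linearly independent over $\mathbb C(\tau)$.*

*Proof.* Otherwise some nonzero $f\in V\otimes\mathbb C(\tau)$ is annihilated by the linear part of every tangent series. Write $f=\sum_{j\bmod d}f^{(j)}$ according to the exponents of $\zeta$ modulo $d$. The linear part of $v_{\ell,m}$ sends $f$ to
$$\frac\ell\tau\,[\zeta^\ell]\,f^{(\ell)}\dot\psi\cos\Big(\frac{m\pi}2+\frac{\ell\psi}\tau\Big).\tag{8.3}$$
Among the classes with $f^{(j)}\ne0$, choose one for which $d_1=\gcd(j,d)$ is minimal. Since units modulo $d/d_1$ lift to units modulo $L$, there is $a_1$ coprime to $L$ with $d_1a_1\equiv j\pmod d$.

Let $b_1\in\mathcal B$ have maximal modulus, and put
$$\chi(N)=\sum_{b\in\mathcal B:\ b^L=b_1^L}\epsilon_b\,b^N.$$
By the Vandermonde determinant, $\chi(N_0)\ne0$ for some $N_0$. As $\chi(N+L)=b_1^L\chi(N)$, the same holds for all $N\equiv N_0\pmod L$.

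Take any integer $a\equiv a_1\pmod L$, and put $\ell=d_1a\neq0$. Choose $m\ge1$ with $m\equiv N_0-\ell\pmod L$ and $m\equiv1\pmod{|a|}$. Then $k=\gcd(\ell,m)$ divides $d_1$. Apply Lemma 8.1 to the coprime pair $(\ell/k,m/k)$ and to $\beta=b_1^{kL}$. By the maximality of $|b_1|$, every pair $(b,k')$ with $b^{k'L}=\beta$ has $k'\le k$.

- The terms with $k'=k$ are those with $b^L=b_1^L$. They add up to $k^{-2}\chi(\ell+m)v_{\ell,m}$, and $\chi(\ell+m)\neq0$.
- For $k'<k$, one has $\gcd(k'\ell/k,d)\le k'd_1/k<d_1$. Hence $f^{(k'\ell/k)}=0$, and the linear parts of these terms annihilate $f$.

It follows that (8.3) vanishes for every $\ell\equiv d_1a_1\pmod{d_1L}$, with $m$ of a fixed parity.

Write $f^{(j)}=\tau^s(P+O(1/\tau))$ as $\tau\to\infty$, with $P\ne0$. The leading order of (8.3) gives $[\zeta^\ell]P\dot\psi\psi^\varepsilon=0$ for all these $\ell$, where $\varepsilon=0$ for even $m$ and $\varepsilon=1$ for odd $m$. This contradicts Lemma 8.3. ∎

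### 8.3. Completion of the proof

If $F_\tau^\mu=F_\tau^{\mu'}$ for all large $\tau$, then $\Lambda_\tau=\Lambda'_\tau$ for these $\tau$ and for $\tau=\infty$. Part (b) therefore follows from Lemmas 5.2 and 6.1.

Let $\mu$ not be conditionally white. If $(F^\mu_\tau)$ were eventually constant, then $\Lambda_\tau=\Lambda_\infty$ for large $\tau$. Lemma 6.1, applied with any conditionally white $\mu'$, rules this out.

It remains to prove the identification. Suppose that $F_\tau^\mu=F_\tau^{\mu'}$ for all large $\tau$, and fix $w$ as in Lemma 6.1. Since $\kappa=\kappa'$, both laws have the same perturbations $x_\tau$. Put $R(x)=\Lambda(x)-\Lambda'(x)$. By (5.3) and Lemma 7.2, the sequence $R(x_{1+Lt})$ has the expansion $R(\hat x)$. The sequence is eventually zero, so $R$ is a relation by Lemma 7.1.

Take $v_0,\ldots,v_q$ from Lemma 8.4. All iterated derivatives of $R$ in these directions are relations. The constant term of a relation vanishes, because it is the coefficient of $\mathsf e(1)$ in its value at $\hat x$.

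Now give $\tau$ a nonzero numerical value at which the linear parts of the $v_j$ remain independent. With $x^s=\sum_js_jv_j$, it follows that
$$\Lambda(x^s)=\Lambda'(x^s)$$
as formal power series in $s=(s_0,\ldots,s_q)$. Differentiating and using (5.4) gives $v_j(\delta(x^s))=v_j(\delta'(x^s))$ for all $j$. The series $v_j-v_j(0)$ are formal coordinates on $V$, so $\delta(x^s)=\delta'(x^s)$. Call this common series $\delta^s$, and put
$$g^s=\nabla\Phi_\infty(\kappa+\delta^s)+\nabla x^s(\delta^s).$$
The stationarity equations give
$$\nabla\Psi(g^s)=\kappa+\delta^s=\nabla\Psi'(g^s).\tag{8.4}$$
At $s=0$,
$$(I-\nabla^2\Phi_\infty\nabla^2\Psi)\,dg^s=\sum_j\nabla v_j(0)\,ds_j,$$
so $s\mapsto g^s$ has an invertible differential. By (8.4), $\nabla\Psi$ and $\nabla\Psi'$ have the same Taylor series at $g_\infty$.

Both $\Psi$ and $\Psi'$ are analytic on $\|g\|<3$ and vanish at zero. Hence $\Psi=\Psi'$. Their Taylor coefficients at zero are nonzero multiples of the joint moments of $(\gamma_0,\ldots,\gamma_q)$. The laws are compactly supported, so $\mu=\mu'$. ∎

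## 9. Proof of Theorem 2.2

It suffices to take $q=2$ and $\mathcal T$ nonempty. Identify $h$ with $\gamma\in\mathbb R^3$, and write $g(h)=g\cdot\gamma$. Let $\xi$ consist of the first three coordinates of a uniform point on the unit sphere of $\mathbb R^4$. Let $\mu$ be the law of $\bar\gamma+a\xi$, where $\bar\gamma$ represents a strictly positive cosine polynomial and $a>0$ is small.

This law has a density bounded below on a ball, and its one-dimensional projections are semicircular. Consequently,
$$\Psi(g)=-c\Big(\log\frac{s+y}2+\frac s{s+y}-\frac12\Big),\qquad s=1-wg\cdot\bar\gamma,\quad y=(s^2-w^2a^2\,g\cdot g)^{1/2}.$$
Thus $\nabla\Psi$ is algebraic in $(w,g)$. For finite $\tau$, the gradient $\nabla\Phi_\tau$ is algebraic by the residue theorem. The implicit function theorem for Nash functions [2, Section 2.9] shows that the three coordinates of $g_\tau(w)$ are real algebraic functions of $w$. They lie in a field of transcendence degree at most one, so they satisfy a nonzero homogeneous real polynomial equation $Q_\tau(g_\tau(w))=0$.

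Put $Q=\prod_{\tau\in\mathcal T}Q_\tau$. Let $\phi\not\equiv0$ be smooth and compactly supported inside the ball, and define
$$d\mu'=d\mu+\varepsilon\,Q(\partial_\gamma)^2\phi(\gamma)\,d\gamma.$$
For small $\varepsilon>0$, this is a probability measure in $\mathcal P_2$ with the same mean as $\mu$. Taking Fourier transforms shows that $\mu'\ne\mu$.

By integration by parts and homogeneity, $\Psi'-\Psi$ equals $Q(g)^2$ times an analytic function. Hence $\Psi$ and $\Psi'$ agree, together with their gradients, at $g_\tau(w)$ for $\tau\in\mathcal T$. The solution of (5.1) and its critical value are then the same for both laws, and Lemma 5.1 gives $F_\tau^\mu=F_\tau^{\mu'}$.

For (a), take $\bar\gamma=(1,\frac14,0)$. Then $\mathbb E\gamma_1\ne0$ under both laws.

For (b), take $\bar\gamma=(1,0,0)$ and $\mathcal T=\{0,1,2,3\}$. By symmetry $\mu$ is conditionally white, so $g_\tau=g_3$ for all $\tau\ge3$ by Lemma 5.2. The argument above therefore applies at every lag. Finally, $\mu'$ is conditionally white by Theorem 2.1(b). ∎
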